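\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\wx}{\langle x\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}

\title{Polylogarithmically Many Gaussians Suffice for Path Estimation and Efficient Parameter Inference of Hidden Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

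\begin{document}
\maketitle

\begin{abstract}
A diffusion in $\R^n$ is observed in white noise up to time $T$. The variational method of Sutter, Ganguly and Koeppl replaces its posterior law by a diffusion with a closed-form drift, whose marginals are mixtures of $k$ Gaussians with weights that are constant in time. For analytic, uniformly elliptic and dissipative models, with a state-dependent diffusion term, we prove that the best such approximation has expected path-space relative entropy at most $CT\exp(-k^{1/(\beta n)})$. Here $\beta$ is an absolute constant and $C$ depends on neither $T$ nor $k$. Thus $(\log T)^{O(n)}$ components, never reweighted or resampled, recover the entire posterior path law and the entire likelihood function. Under a standard condition on the exact likelihood, the variational parameter estimator is then asymptotically equivalent to the maximum likelihood estimator. Conversely, we give one model in which the estimator is inconsistent for every fixed $k$, and is not $\sqrt T$-consistent unless $k\ge c(\log T)^{n-1}$.
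\end{abstract}

\section{Introduction}

The conditional law of a diffusion given noisy observations is described by a pair of stochastic partial differential equations. Variational methods replace these equations by an optimization over a tractable class of processes, and replace the likelihood by the resulting lower bound. For a constant diffusion term one can optimize over Gaussian processes \citep{archambeau}. \citet{sutter} treated general diffusion terms by prescribing only the one-time marginals. They took these to be Gaussian mixtures, found a closed-form drift that produces them, and built a parameter estimator on the approximation. They left the consistency of that estimator open. Prescribing marginals and solving for a drift is now also the basis of simulation-free training of latent stochastic differential equations \citep{course,bartosh25}, recently with mixture marginals \citep{mixture}.

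How many components does such a method need in order to give the right answer on a long data record? There are three reasons for pessimism. First, the variational gap accumulates over time. It therefore competes with the information about the parameters, and this can make variational estimators inconsistent \citep{wang}. Second, the closed-form drift is only one of many that produce the given marginals. For a single Gaussian, such a choice can leave a gap even in a linear model, which has led to methods with additional drift terms \citep{smith,bartosh26}. Third, the mixture weights are constant in time. The components have to carry the posterior probability current, and a cloud of points that follows a nonlinear flow tends to become a poor quadrature. Numerical schemes usually respond by changing weights or adding components \citep{litterer,bachmayr}. Neither operation is available here.

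This article shows that the method overcomes all three difficulties without modification. The gap per unit time decays like a stretched exponential in $k$, uniformly in the horizon and in the model (Theorem~\ref{thm:main}). As a consequence, the variational estimator inherits the consistency of the maximum likelihood estimator whenever $k\to\infty$, however slowly. It also inherits efficiency once $k\ge(\log T)^{O(n)}$ (Theorem~\ref{thm:estimator}). Both requirements are necessary, the second up to the constant in the exponent (Theorem~\ref{thm:bias}).

For a single density, Gaussian mixture approximation by moment matching and approximate deconvolution is well understood \citep{ghosal,kruijer,ma}, and we use both ideas. Applied at each time separately, they give time-dependent weights and no control of the current, so they do not bound the relative entropy of path laws. In discrete time, \citet{chagneux} show that variational smoothing errors grow at most linearly with the horizon, in terms of the accuracy of the variational backward kernels. We are not aware of an earlier horizon-uniform rate for the mixture family, or of an efficiency result for its estimator.

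The main new step is a way of reusing components. We cut the posterior process into excursions that begin and end in one fixed Gaussian, in the spirit of the regeneration technique of \citet{athreya} and \citet{nummelin}. Each excursion is short, so it can be represented by a small number of moving Gaussians. At its end, these can be merged into the fixed Gaussian with almost no net current. Components that coincide can be regrouped for free. A fixed stock of components with dyadic weights can therefore supply the masses needed by all later excursions.

The article is organized as follows. Section~\ref{sec:model} gives the model and a running example. Section~\ref{sec:main} states the approximation theorem. Section~\ref{sec:regeneration} constructs the excursions, and Section~\ref{sec:mixtures} turns them into a mixture with constant weights. Section~\ref{sec:inference} treats parameter inference, and Section~\ref{sec:conclusion} lists what remains open. The analytic estimates and the remaining proofs are in the appendices.

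\textit{Notation.} We write $\gamma(x;m,S)$ for the Gaussian density with mean $m$ and covariance $S$; a scalar $S$ stands for $SI$. Relative entropy is $\KL{\cdot}{\cdot}$, and $B_R$ is the closed ball of radius $R$ about the origin. The horizon $T$ is a positive integer, and $|X|_j=\sup_{t\in[j,j+1]}|X_t|$. Constants $c,C>0$ depend only on the dimensions and on the constant $K$ in Assumption~\ref{ass:model}. The letter $\beta$ denotes an \emph{absolute} constant. All three may change from line to line.

\section{Model setup}\label{sec:model}

The signal $X$ in $\R^n$ and the observation $Y$ in $\R^{n'}$ satisfy
\begin{equation}\label{eq:model}
\mathrm dX_t=f(X_t)\dd t+\sigma(X_t)\dd W_t,\quad X_0\sim p_0,\qquad Y_t=\int_0^th(X_s)\dd s+B_t,
\end{equation}
where $X_0$ and the Brownian motions $W,B$ are independent. Let $a=\sigma\sigma^\top$, and let $\mathcal A$ be the generator of $X$.

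\begin{assumption}\label{ass:model}
There is $K\ge1$ such that the following hold.
\begin{enumerate}[(i)]
\item The functions $f,a,h,\log p_0$ extend holomorphically to $\{z\in\mathbb C^n:|\operatorname{Im}z|<1/K\}$, where
\[
|f(z)|+|h(z)|\le K(1+|z|),\quad |a(z)|+|\nabla h(z)|\le K,\quad|\log p_0(z)|\le K(1+|z|^2).
\]
\item For real $x$ we have $a(x)\succeq I/K$, $\ x\cdot f(x)\le K-|x|^2/K$ and $\log p_0(x)\le K-|x|^2/K$.
\end{enumerate}
\end{assumption}

Nonreversible and multimodal models are allowed, and no parameter is assumed small.

We use the pathwise form of the Bayes formula \citep{mitter}. For a continuous path $y$, put
\[
A_{s,t}=y_t\cdot h(X_t)-y_s\cdot h(X_s)-\int_s^ty_r\cdot\mathrm dh(X_r)-\frac12\int_s^t|h(X_r)|^2\dd r .
\]
This functional is additive in time and is unchanged when a constant is added to $y$. If $P$ is the law of the signal, the likelihood is $Z=\E_Pe^{A_{0,T}}$ and the posterior is $\Pi=Z^{-1}e^{A_{0,T}}P$.

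Let $\cK_{s,t}\varphi(x)=\E[e^{A_{s,t}}\varphi(X_t)\mid X_s=x]$, and write $\cK_{s,t}(x,x')$ for the kernel of this operator. The forward and backward functions are $p_t=p_0\cK_{0,t}$ and $w_t=\cK_{t,T}1$. The posterior is a diffusion with diffusion matrix $a$. Its marginals, drift and probability current are
\begin{equation}\label{eq:posterior}
\rho_t=\frac{p_tw_t}Z,\qquad g=f+a\nabla\log w,\qquad J=g\rho-\tfrac12\dv(a\rho),
\end{equation}
and $\partial_t\rho+\dv J=0$; see \citet{pardoux} and \citet[Section~2]{sutter}.

\subsection{Example: A partially observed Langevin diffusion}\label{sec:ex1}

The following model will give the lower bounds. Let $n\ge2$ and $d=n-1$. Define a density on $\R^d$ by
\[
\pi(z)\propto e^{-|z|^2}(1+\psi(z)),\qquad\psi(z)=\varepsilon_0\sum_{\omega\in\{1,2,\dots\}^d}U_\omega e^{-|\omega|}\cos(\omega\cdot z),\qquad U_\omega\in[-1,1].
\]
Take $\varepsilon_0$ so small that $|\psi|+|\nabla\psi|\le1/2$ for $|\operatorname{Im}z|<1/2$. For $\kappa\in[1,3]$ put $\pi_\kappa(z)=\kappa^{d/2}\pi(\sqrt\kappa z)$. The signal $X=(X',X'')\in\R\times\R^d$ has independent stationary parts,
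\begin{equation}\label{eq:example}
\mathrm dX'_t=(\kappa-X'_t)\dd t+\mathrm dW'_t,\qquad\mathrm dX''_t=\tfrac12\nabla\log\pi_\kappa(X''_t)\dd t+\mathrm dW''_t,
\end{equation}
and only the first is observed: $h(x)=x'$. Assumption~\ref{ass:model} holds uniformly in $\kappa$.

\section{Variational approximation: Main result}\label{sec:main}

Fix weights $\nu_1,\dots,\nu_k\ge0$ with sum one, and Lipschitz curves of means $m_l(t)$ and positive definite covariances $S_l(t)$. With $\gamma_l=\gamma(\cdot\,;m_l,S_l)$, set
\begin{equation}\label{eq:family}
q=\sum_l\nu_l\gamma_l,\qquad J_q=\sum_l\nu_l\gamma_l\Big(\dot m_l+\tfrac12\dot S_lS_l^{-1}(x-m_l)\Big),\qquad u=\frac{J_q+\frac12\dv(aq)}q .
\end{equation}
This $u$ is the drift of \citet[Section~4.1]{sutter}, written in terms of means and covariances. It is locally Lipschitz with linear growth, and $\partial_tq+\dv J_q=0$. Hence the diffusion with drift $u$, diffusion matrix $a$ and initial density $q_0$ has marginals $q_t$. Let $\mathcal Q_k$ be the set of laws of these diffusions. The initial mixture is optimized together with everything else.

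\begin{problem}\label{prob}
Minimize $\mathcal F(Q)=\KL QP-\E_QA_{0,T}$ over $Q\in\mathcal Q_k$.
\end{problem}

The Bayes formula and Girsanov's theorem give
\begin{equation}\label{eq:KL}
\mathcal F(Q)+\log Z=\KL Q\Pi=\KL{q_0}{\rho_0}+\frac12\int_0^T\!\!\int|a^{-1/2}(u-g)|^2q\dd x\dd t .
\end{equation}
We call $\cG_{T,k}(y)=\inf_{Q\in\mathcal Q_k}\KL Q\Pi$ the \emph{gap}. Let $\cG^*_{T,k}(y)$ be its supremum over all models that satisfy Assumption~\ref{ass:model} with given $n,n',K$.

\begin{theorem}\label{thm:main}
There is an absolute constant $\beta$ with the following property. If $Y$ is generated by any model satisfying Assumption~\ref{ass:model}, then for all $T\ge1$ and $k\ge1$,
\[
\E\,\cG^*_{T,k}(Y)\le CT\exp\big(-k^{1/(\beta n)}\big).
\]
The bound is achieved with isotropic components, and with weights that do not depend on $T$, on the data, or on the particular model.
\end{theorem}

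The proof occupies Sections~\ref{sec:regeneration} and~\ref{sec:mixtures} and is completed in Appendix~\ref{app:gluing}. It bounds $\cG^*_{T,k}$ by a measurable function of $Y$, so the expectation may be read as an outer expectation.

\begin{remark}
The model used for inference need not be the one that generated the data. This is what permits the application to parameter inference. For $k\ge(\log T)^{2\beta n}$, Pinsker's inequality shows that the posterior law of the \emph{whole path} is approximated in total variation to within any negative power of $T$.
\end{remark}

\subsection{Example: A partially observed Langevin diffusion}

In the model of Section~\ref{sec:ex1} the gap is known almost exactly. Define
\[
\Gamma_k=\frac18\inf\Big\{\int\Big|\nabla\log\frac q\pi\Big|^2q\dd z:\ q\text{ a mixture of }k\text{ Gaussians on }\R^d\Big\}.
\]

\begin{proposition}\label{prop:lower}
For all $T,k,y$ and $\kappa\in[1,3]$, the model \eqref{eq:example} satisfies
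\begin{equation}\label{eq:exgap}
\kappa T\,\Gamma_k\le\cG_{T,k}(y)\le(\kappa T+C)\,\Gamma_k .
\end{equation}
If the $U_\omega$ are independent and uniform on $[-1,1]$, then almost surely there is $C'$ such that $\exp(-C'k^{1/(n-1)})\le\Gamma_k\le1/8$ for every $k$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. From now on we fix coefficients $U_\omega$ with this property. The proposition shows that the factor $T$ in Theorem~\ref{thm:main} is necessary, and that the exponent of $k$ has the correct order $1/n$.

\section{Regeneration of the posterior process}\label{sec:regeneration}

Let $L$ be an integer that exceeds a threshold $L_0(n,n',K)$. In particular, constants $C$ can be absorbed into powers of $L$. Write $\wx=L+|x|$. A quantity is \emph{negligible} if it is at most $e^{-cL^2}$. It remains negligible after multiplication by $L^{\beta n}$.

Extend $y$ by constants outside $[0,T]$, and put $\Omega_j=1+\sup_{|t-j|\le2}|y_t-y_j|^2$.

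\begin{definition}\label{def}
The path $y$ is \emph{$L$-typical} if $\sum_{j\in I}\Omega_j\le K_0(|I|+L)$ for every interval of integers $I\subset[0,T]$. A positive function $r$ on $\R^n$ is \emph{regular} if, for every $x$, the function $\log r$ extends holomorphically to $\{|z-x|<\wx^{-\beta}\}$ and satisfies $|\log r(z)-\log r(x)|\le1$ there.
\end{definition}

The constant $K_0=K_0(n,n',K)$ is chosen in Appendix~\ref{app:gluing}. By the Schwarz lemma, products and quotients of two regular functions are regular, with a larger $\beta$. So is $1-\theta$ if $\theta\le1/2$ is regular. In this section and the next, $y$ is a fixed $L$-typical path.

We also need modified forward and backward functions. Let $\vartheta_1,\dots,\vartheta_{T-1}$ be regular functions with
\begin{equation}\label{eq:mult}
e^{-C(L+|x|^2)}\le\vartheta_l(x)\le1 .
\end{equation}
Let $\hat p$ evolve like $p$, except that it is multiplied by $\vartheta_l$ when it passes time $l$. Define $\hat w$ in the same way, backward in time.

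\begin{lemma}\label{lem:apriori}
\begin{enumerate}[(i)]
\item For every interval of integers $I\subset[0,T-1]$,
\[
\E_\Pi\exp\Big(c\sum_{j\in I}|X|_j^2\Big)\le e^{C(|I|+L)}.
\]
\item For every $t$, the functions $\hat p_t$ and $\hat w_t$, including their one-sided limits, are regular. The exponent depends only on the regularity exponent of the multipliers.
\end{enumerate}
\end{lemma}

The proof is in Appendices~\ref{app:kernel} and~\ref{app:regular}. Taking $\vartheta_l=1$ shows that $\rho_t$ is regular. Comparing $\rho_t(x)$ with its average over a small ball and using (i), we get
\begin{equation}\label{eq:tails}
|g|+|\nabla\log\rho_t|\le\wx^\beta,\qquad\rho_t\le\wx^{\beta n},\qquad\rho_t(x)\le e^{-|x|}\ \text{ for }|x|\ge L .
\end{equation}

We now attach random marks to the posterior path, without changing its law.

\begin{lemma}\label{lem:marks}
There are constants $\alpha,S_1\in(0,1]$, depending only on $n,n',K$, and a set $\cT\subset\{0,\dots,T\}$ containing $0$ and $T$, with the following properties. Let $\gamma_*=\gamma(\cdot\,;0,S_1)$. At the interior times $j\in\cT$,
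\[
\theta_j:=\alpha\gamma_*/\rho_j\le1/2 .
\]
Put $\theta_0=\theta_T=1$. Given $X\sim\Pi$, mark each $j\in\cT$ independently with probability $\theta_j(X_j)$. Then:
\begin{enumerate}[(i)]
\item any $L^2$ consecutive integers in $[0,T]$ contain a mark, except with negligible probability;
\item any two consecutive elements of $\cT$ are both marked with probability at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the interior times of $\cT$ be the even $j\in[1,T-1]$ with
\[
\Omega_j\le K_1,\qquad\E_\Pi\big(|X_{j-1}|^2+|X_{j+1}|^2\big)\le K_1 .
\]
Over $L^2$ consecutive indices, both quantities sum to at most $CL^2$. This follows from typicality, Lemma~\ref{lem:apriori}(i) and Jensen's inequality. For a large constant $K_1$, every such window therefore contains at least $L^2/3$ interior times of $\cT$.

By the kernel bounds \eqref{eq:kernel} of Appendix~\ref{app:kernel}, the conditional density of $X_j$ given $X_{j-1}=x'$ and $X_{j+1}=x''$ satisfies
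\begin{equation}\label{eq:bridge}
\frac{\cK_{j-1,j}(x',x)\,\cK_{j,j+1}(x,x'')}{\cK_{j-1,j+1}(x',x'')}\ge\exp\big(-C(\Omega_j+|x|^2+|x'|^2+|x''|^2)\big).
\end{equation}
For interior $j\in\cT$, Markov's inequality now gives $\rho_j(x)\ge ce^{-C|x|^2}$. Choose $\alpha,S_1$ so that this is at least $2\alpha\gamma_*$.

Given the positions at all odd times, the marks are independent by the Markov property. Fix a constant $R_0$. If $|X_{j\pm1}|\le R_0$, then \eqref{eq:bridge} shows that the conditional probability of a mark at $j$ is at least
\[
c\int_{B_1}\theta_j\ge c\int_{B_1}\frac1{\rho_j}\ge c\,|B_1|^2 .
\]
The last step is the Cauchy--Schwarz inequality.

By Lemma~\ref{lem:apriori}(i), the sum of $|X|_j^2$ over a window of length $L^2$ is at most $CL^2$, except with probability $e^{-L^2}$. For large $R_0$, at least $L^2/4$ of the times of $\cT$ in the window then have $|X_{j\pm1}|\le R_0$. The probability of no mark is thus at most $e^{-L^2}+(1-c)^{L^2/4}$, which proves (i). For (ii), if $R_0$ is large, all the odd-time positions involved lie in $B_{R_0}$ with probability at least $1/2$.
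\end{proof}

For $i<j$ in $\cT$, the \emph{excursion} $(i,j)$ is the event that $i$ and $j$ are marked and no time between them is. On this event, $X_t$ has for $i<t<j$ the unnormalized density
\[
\rho^{ij}_t=p^i_tw^j_t/Z .
\]
Here $p^i$ is $p$ modified by $\theta_i$ at time $i$ and by $1-\theta_l$ at the later interior times $l\in\cT$. Likewise, $w^j$ is $w$ modified by $\theta_j$ at time $j$ and by $1-\theta_l$ at the earlier interior times. These multipliers are regular, and they satisfy \eqref{eq:mult} by \eqref{eq:tails}.

The jumps of the two factors cancel, so $\rho^{ij}$ extends continuously to $[i,j]$. The computation that gives \eqref{eq:posterior} also gives
\[
\partial_t\rho^{ij}+\dv J^{ij}=0,\qquad J^{ij}=(f+a\nabla\log w^j)\rho^{ij}-\tfrac12\dv(a\rho^{ij}).
\]
By Lemma~\ref{lem:apriori}(ii), $\rho^{ij}_t$ is regular. Moreover, $J^{ij}_t/\rho^{ij}_t$ is holomorphic and bounded by $\wx^\beta$ on $\{|z-x|<\wx^{-\beta}\}$.

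For $t\notin\cT$ we have $\sum_{i<t}p^i_t=p_t$ and $\sum_{j>t}w^j_t=w_t$. Density and current are bilinear in these functions, so
\begin{equation}\label{eq:sum}
\sum_{i<t<j}(\rho^{ij}_t,J^{ij}_t)=(\rho_t,J_t).
\end{equation}
At an interior time $l\in\cT$, the marked paths have density $\theta_l\rho_l$. Therefore
\begin{equation}\label{eq:hub}
\sum_{i<l}\rho^{il}_l=\sum_{j>l}\rho^{lj}_l=\alpha\gamma_* .
\end{equation}

Call an excursion \emph{short} if $j-i\le3L^2$. At most $CL^4$ short excursions meet any given time, and consecutive elements of $\cT$ form a short excursion. By Lemma~\ref{lem:marks}(i), the other excursions have negligible total mass in \eqref{eq:sum} and \eqref{eq:hub}. Their total contributions to $\nabla\rho_t$ and $J_t$ are also negligible in $L^1$. This follows from $|\nabla\rho^{ij}|+|J^{ij}|\le\wx^\beta\rho^{ij}$, the tail bound in \eqref{eq:tails}, and the Cauchy--Schwarz inequality.

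\section{Gaussian mixtures with constant weights}\label{sec:mixtures}

This section proves the deterministic core of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:typical}
For $L\ge L_0$ there are $k\le L^{\beta n}$ weights, depending only on $L$ and $n$, with the following property. For every $T$ and every $L$-typical $y$, some $Q\in\mathcal Q_k$ with these weights satisfies
\[
\KL Q\Pi\le Te^{-L}.
\]
Its components are isotropic, with $|m_l|\le L^3$ and $L^{-\beta}\le S_l\le1$.
\end{proposition}

\subsection{Splitting a Gaussian without current}

Let $0<S_0<S_1$. A Gaussian can be moved from $\gamma_*$ to $\gamma(\cdot\,;\xi,S_0)$ along the curve
\begin{equation}\label{eq:split}
m(\tau)=\tau\xi,\qquad S(\tau)=S_1-\tau^2(S_1-S_0),\qquad0\le\tau\le1 .
\end{equation}
According to \eqref{eq:family}, its current is
\[
\Psi_\tau(x;\xi)=\gamma(x;\tau\xi,S(\tau))\Big(\xi+\frac{S'(\tau)}{2S(\tau)}(x-\tau\xi)\Big).
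\]
Draw $\xi$ from $\gamma(\cdot\,;0,S_1-S_0)$, and then $x$ from $\gamma(\cdot\,;\tau\xi,S(\tau))$. The position $x$ and the velocity in parentheses are jointly Gaussian and centered. Their covariance is $\tau(S_1-S_0)+S'(\tau)/2=0$, so they are independent. Hence
\begin{equation}\label{eq:zero}
\int\Psi_\tau(x;\xi)\,\gamma(\xi;0,S_1-S_0)\dd\xi=0\qquad\text{for all }x\text{ and }\tau .
\end{equation}
In other words, $\gamma_*$ can be split into narrow Gaussians, or reassembled from them, at any speed and with no net current.

\subsection{Quadrature along an excursion}

Put $R=L^3$. A \emph{track} of the excursion $(i,j)$ is a curve $m:[i,j]\to B_R$ with Lipschitz constant at most $L^\beta$, together with a mass $\lambda\ge0$.

\begin{lemma}\label{lem:tracks}
There are a variance $S_0=L^{-\beta}$ and, for each short excursion, at most $L^{\beta n}$ tracks $(m_b,\lambda_b)$, with the following properties.
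\begin{enumerate}[(i)]
\item For $t\in(i,j)\setminus\cT$, write $\gamma_b=\gamma(\cdot\,;m_b(t),S_0)$. The sums over the tracks of $(i,j)$,
\[
\sum_b\lambda_b\gamma_b,\qquad\sum_b\lambda_b\nabla\gamma_b,\qquad\sum_b\lambda_b\dot m_b(t)\gamma_b,
\]
differ negligibly in $L^1$ from $\rho^{ij}_t$, $\nabla\rho^{ij}_t$ and $J^{ij}_t$, respectively.
\item For interior $l\in\cT$ and $\tau\in[0,1]$, the sum of $\lambda_b\Psi_\tau(\cdot\,;m_b(l))$ over all tracks that start at $l$ is negligible in $L^1$. The same holds for the tracks that end at $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Deconvolution.} Let $\varphi$ be $\rho^{ij}_t$, or a component of $\nabla\rho^{ij}_t$ or of $J^{ij}_t$. Cauchy's estimates give an absolute $\beta_1$ such that
\begin{equation}\label{eq:cauchy}
|\Delta^r\varphi(z)|\le\wx^{\beta_1r}\rho^{ij}_t(x)\qquad\text{for }1\le r\le L^2,\quad|z-x|\le\wx^{-\beta_1}.
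\end{equation}
The factors $(Cr)^{2r}$ have been absorbed using $r\le L^2$. Choose $S_0=L^{-\beta}$ with $S_0(2R)^{\beta_1}\le1/L$. Define the truncated inverse heat operator
\[
\mathcal D=\sum_{r<L^2}\frac{(-S_0\Delta/2)^r}{r!}.
\]

For $x\in B_R$ and $|z-x|\le S_0$, \eqref{eq:cauchy} gives $|\mathcal D\varphi(z)-\varphi(z)|\le2\rho^{ij}_t(x)/L$. Consequently $\mu_t:=\mathcal D\rho^{ij}_t$ lies between $\rho^{ij}_t/2$ and $2\rho^{ij}_t$ on $B_R$. Also, the vector field $v_t:=\mathcal DJ^{ij}_t/\mu_t$ is holomorphic and bounded by $L^\beta$ on the complex $S_0$-neighborhood of $B_R$.

For $|x|\ge R$ and $r\le L^2$, we have $(S_0\wx^{\beta_1})^r\le(|x|/R)^{\beta_1L^2}\le e^{\beta_1|x|/L}$. Together with \eqref{eq:tails} this gives
\begin{equation}\label{eq:outside}
|\mathcal D\varphi(x)|+|(S_0\Delta)^{L^2}\varphi(x)|\le e^{-|x|/2}\qquad\text{for }|x|\ge R .
\end{equation}
Differentiating $e^{S_0\Delta/2}\mathcal D\varphi$ with respect to $S_0$ produces a telescoping sum. Since the heat semigroup contracts $L^1$, we obtain
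\begin{equation}\label{eq:deconv}
\|\gamma(\cdot\,;0,S_0)*\mathcal D\varphi-\varphi\|_1\le\|(S_0\Delta)^{L^2}\varphi\|_1 .
\end{equation}
The right side is negligible by \eqref{eq:cauchy} and \eqref{eq:outside}. This step holds for all excursions, short or not.

\emph{Step 2: Transport.} Now let $(i,j)$ be short. The operator $\mathcal D$ has constant coefficients, so $\partial_t\mu+\dv(\mu v)=0$ on $B_R$. Let $m(t;\xi)$ solve $\dot m=v_t(m)$ with $m(i)=\xi$. Let $\Xi$ be the set of $\xi$ whose trajectory stays in $B_R$ throughout $[i,j]$.

At time $t$, the flow carries $\mu_i1_\Xi$ to the restriction of $\mu_t$ to $m(t;\Xi)$. Every other point of $B_R$ reaches $\partial B_R$ forward or backward in time. The $\mu_t$-mass of these points is at most $2\int_i^j\int_{\partial B_R}|\mathcal DJ^{ij}|$, which is negligible by \eqref{eq:outside}. With \eqref{eq:deconv}, this proves (i) for the continuum of tracks $m(\cdot\,;\xi)$ weighted by $\mu_i1_\Xi$.

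The same continuum satisfies (ii). Indeed, apply $\mathcal D$ to \eqref{eq:hub} and use the bounds just obtained. The total density of the starting points at time $l$, and that of the end points, are then negligibly far from $\alpha\mathcal D\gamma_*$ in $L^1$. The function $\mathcal D\gamma_*$ is the Taylor polynomial in $S_0$ of $\gamma(\cdot\,;0,S_1-S_0)$. Since $\|\Delta^r\gamma(\cdot\,;0,S)\|_1\le(Cr/S)^r$, the remainder has $L^1$ norm at most $(CS_0)^{L^2}$. Now use \eqref{eq:zero}. The Gaussian integral over $|\xi|>R$ is negligible, and $\|\Psi_\tau(\cdot\,;\xi)\|_1\le L^\beta$ for $|\xi|\le R$.

\emph{Step 3: Quadrature.} Divide $[i,j]$ by at most $L^\beta$ grid times $t_r$, including both endpoints, so that $|v|$ times the mesh is at most $S_0/4$. Partition $B_R$ into at most $L^{\beta n}$ cells of diameter at most $S_0/4$. Consider the functions
\[
\xi\longmapsto1_E\big(m(t_r;\xi)\big)\,M\big(m(t_r;\xi)\big),
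\]
where $E$ is a cell and $M$ is a monomial of degree at most $L^2$. There are at most $L^{\beta n}$ of them.

Tchakaloff's theorem, in the form of \citet{bayer}, states that the integrals of $N$ integrable functions against a finite positive measure are reproduced by a positive measure with at most $N$ atoms. The atoms can be chosen in any set of full measure. Apply it to $\mu_i1_\Xi$. The atoms define the tracks.

Fix $x$ and $t\in[t_r,t_{r+1}]$, and view each integrand in (i) as a function of $m(t_r;\xi)$. The flow from $t_r$ to $t$ is holomorphic on the complex $S_0/2$-neighborhood of $B_R$ and moves points by at most $S_0/4$. The integrand is therefore holomorphic there. It is bounded by $L^{\beta n}$, because $|\operatorname{Im}m|\le S_0\le\sqrt{S_0}$. On each cell it is thus within $L^{\beta n}2^{-L^2}$ of a Taylor polynomial of degree $L^2$. The same holds for the integrands in (ii), at the grid times $i$ and $j$.

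The quadrature error is therefore negligible, uniformly in $x$, $t$ and $\tau$. Outside $B_{2R}$ all the integrands have negligible Gaussian tails. Hence the error is negligible in $L^1$ as well.
\end{proof}

\subsection{Assigning components to tracks}\label{sec:assign}

The number of tracks grows with $T$, and their masses depend on the data. We now serve all of them with one fixed set of components.

Choose an integer $M=L^{\beta n}$ that bounds the number of tracks alive between any two consecutive times of $\cT$. By \eqref{eq:sum} and Lemma~\ref{lem:tracks}(i), the total mass of these tracks differs negligibly from one. For consecutive $i,j\in\cT$, Lemma~\ref{lem:marks}(ii) shows that some track of $(i,j)$ has mass at least $c/M$. Select one such track and call it the \emph{carrier} of $[i,j]$.

Take the following weights:
\begin{itemize}
\item $M^3-M$ large weights equal to $M^{-3}$;
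\item for each $r=1,\dots,L^2$, a set of $M$ small weights equal to $2^{-r}M^{-3}$;
\item $M$ further weights equal to $2^{-L^2}M^{-3}$.
\end{itemize}
They sum to one, and there are $k=M^3+ML^2\le L^{\beta n}$ of them.

Go through the times of $\cT$ in order. At each time, the tracks that end release their components. Each new track other than the carrier receives $\lfloor M^3\lambda\rfloor$ large components, where $\lambda$ is its mass. It also receives at most one small component of each size, according to the first $L^2$ binary digits of the remainder. It keeps these components until it ends. The new carrier receives everything that is left.

This is always possible. The previous carrier has just ended, so every component not held by a continuing track is available. Small components do not run out, because at most $M$ tracks are alive. The tracks other than the carrier have total mass at most $1-c/(2M)$. They therefore need at most $M^3-cM^2/2\le M^3-M$ large components.

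Each track other than the carrier receives its mass to within $2^{-L^2}$. Since the weights sum to one, the carrier also receives its mass up to a negligible error. These errors do not accumulate over time. Thus Lemma~\ref{lem:tracks} remains true with the assigned weights in place of the masses.

\subsection{Proof of Proposition~\ref{prop:typical}}

Each component has variance $S_0$ and follows its current track. To make the curves continuous, put $\delta=e^{-2L}$ and change the motion near every interior $l\in\cT$ as follows.
\begin{enumerate}
\item On $[l-2\delta,l-\delta]$, all tracks run at double speed and reach their positions of time $l$.
\item On $[l-\delta,l]$, the components of the ending tracks follow \eqref{eq:split} in reverse. At time $l$ they all equal $\gamma_*$.
\item On $[l,l+\delta]$, these components follow \eqref{eq:split} to the starting points of their new tracks.
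\item On $[l+\delta,l+2\delta]$, all tracks run at double speed and catch up.
\end{enumerate}
The components of continuing tracks stand still in phases 2 and 3. All curves are Lipschitz, so they define some $Q\in\mathcal Q_k$. We estimate \eqref{eq:KL}, writing
\[
\mathcal E=(u-g)q=(J_q-J)+\tfrac12\dv\big(a(q-\rho)\big)-g(q-\rho).
\]

Outside the modified intervals, $q-\rho$, $\nabla(q-\rho)$ and $J_q-J$ are negligible in $L^1$. This follows from \eqref{eq:sum}, Lemma~\ref{lem:tracks}(i) and Section~\ref{sec:assign}. Each of the three is bounded by $\wx^\beta(q+\rho)$, so by Cauchy--Schwarz they stay negligible with a weight $\wx^\beta$. The drift $u$ is a convex combination of the drifts of the single components, which gives $|u-g|\le\wx^\beta$. Hence
\[
\int|u-g|^2q\le\int\wx^\beta|\mathcal E|
\]
is negligible. No lower bound on $q$ is needed.

In a modified interval, let $H$ be the current of the components that follow \eqref{eq:split}. Then $|\mathcal E-H|\le\wx^\beta q$ and $|H|\le\delta^{-1}\wx^\beta q$. By Lemma~\ref{lem:tracks}(ii), $\delta H$ is negligible in $L^1$, and therefore also with a weight $\wx^\beta$. It follows that
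\[
\int\frac{|\mathcal E|^2}q\le L^\beta+2\delta^{-1}\int\wx^\beta|H|\le L^\beta+\delta^{-2}e^{-cL^2}.
\]
Each modified interval therefore contributes at most $\delta L^\beta$.

For the initial term we use
\[
\KL{q_0}{\rho_0}\le\int|q_0-\rho_0|\big(1+\log^+(q_0/\rho_0)\big).
\]
Here $q_0\le L^{\beta n}$. Also $\log\rho_0\ge-\wx^\beta$, by the gradient bound in \eqref{eq:tails} and because $B_L$ has $\rho_0$-mass at least $1/2$. So the initial term is negligible. Altogether,
\[
\KL Q\Pi\le T\big(e^{-cL^2}+L^\beta e^{-2L}\big)\le Te^{-L}.\tag*{\qed}
\]

\section{Parameter inference}\label{sec:inference}

Let $f,a,h,p_0$ depend on a parameter $\kappa$ in a set $\Theta$ of a Euclidean space, with Assumption~\ref{ass:model} holding for one constant $K$. The data are generated under some $\kappa_0\in\Theta$. The exact and variational log-likelihoods are
\[
\ell_T(\kappa)=\log Z^\kappa,\qquad\ell_{T,k}(\kappa)=-\inf_{Q\in\mathcal Q_k^\kappa}\mathcal F^\kappa(Q).
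\]
The \emph{variational estimator} $\hat\kappa_{T,k}$ is any measurable choice that maximizes $\ell_{T,k}$ to within $1/T$. This is the estimator targeted by the EM-type algorithm of \citet[Section~6]{sutter}. We compare it with a maximum likelihood estimator $\hat\kappa_T$, under a condition that involves only the exact likelihood.

\begin{assumption}\label{ass:mle}
There is $c_0>0$ such that, with probability tending to one,
\[
\ell_T(\kappa)\le\ell_T(\hat\kappa_T)-c_0T|\kappa-\hat\kappa_T|^2\qquad\text{for all }\kappa\in\Theta .
\]
\end{assumption}

For compact $\Theta$ this follows from the usual regularity conditions. It suffices that $\ell_T/T$ and its first two derivatives converge uniformly in probability to those of a deterministic function with a unique, interior, nondegenerate maximum.

\begin{theorem}\label{thm:estimator}
Let $\beta$ be the constant of Theorem~\ref{thm:main}, and let $k=k(T)$.
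\begin{enumerate}[(i)]
\item If $k\ge(\log T)^{2\beta n}$, then almost surely, for every $r>0$,
\[
\sup_{\kappa\in\Theta}|\ell_{T,k}(\kappa)-\ell_T(\kappa)|=o(T^{-r}).
\]
\item Under Assumption~\ref{ass:mle}, for any sequence $k(T)$,
\[
|\hat\kappa_{T,k}-\hat\kappa_T|=O_P\Big(\exp\big(-\tfrac12k^{1/(\beta n)}\big)+T^{-1}\Big).
\]
\end{enumerate}
In particular, under Assumption~\ref{ass:mle}, if $k\to\infty$ then $\hat\kappa_{T,k}$ is consistent whenever $\hat\kappa_T$ is. If $k\ge(\log T)^{2\beta n}$, then $\sqrt T(\hat\kappa_{T,k}-\hat\kappa_T)\to0$ in probability, so $\hat\kappa_{T,k}$ is asymptotically normal and efficient whenever $\hat\kappa_T$ is.
\end{theorem}

\begin{proof}
By \eqref{eq:KL}, $0\le\ell_T-\ell_{T,k}\le\cG^*_{T,k}$ on $\Theta$. In case (i), Theorem~\ref{thm:main} gives $\E\cG^*_{T,k}\le CTe^{-(\log T)^2}$. The claim follows from Markov's inequality and the Borel--Cantelli lemma. For (ii), note that
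\[
\ell_T(\hat\kappa_{T,k})\ge\ell_{T,k}(\hat\kappa_{T,k})\ge\ell_{T,k}(\hat\kappa_T)-T^{-1}\ge\ell_T(\hat\kappa_T)-\cG^*_{T,k}-T^{-1}.
\]
With probability tending to one, this gives $c_0T|\hat\kappa_{T,k}-\hat\kappa_T|^2\le\cG^*_{T,k}+T^{-1}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Part (i) needs neither identifiability nor smoothness in $\kappa$, and it covers parameters of the diffusion term. It shows that log-likelihood ratios computed from $\ell_{T,k}$ agree with the exact ones up to $o(T^{-r})$. The same is true, in total variation, of the Bayesian posterior for $\kappa$ under any prior.
\end{remark}

\subsection{Example: A partially observed Langevin diffusion}

\begin{theorem}\label{thm:bias}
Consider the model \eqref{eq:example} with $\Theta=[1,3]$ and $\kappa_0=2$. Assumption~\ref{ass:mle} holds, and $\hat\kappa_T$ is $\sqrt T$-consistent. There are deterministic numbers $b_T\in[1,2]$ such that, for every sequence $k=k(T)$,
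\[
\hat\kappa_{T,k}=\kappa_0-b_T\Gamma_k+O_P(T^{-1/2}).
\]
Consequently the variational estimator is inconsistent for every fixed $k$. If it is $\sqrt T$-consistent, then $k\ge c'(\log T)^{n-1}$ for some $c'>0$ and all large $T$.
\end{theorem}

\begin{proof}
The observation is $\kappa t$ plus a centered Gaussian process whose law does not depend on $\kappa$. Let $\mathcal C$ be the integral operator on $L^2[0,T]$ with kernel $\frac12e^{-|t-s|}$, so that $0\preceq\mathcal C\preceq I$. Then
\[
\ell_T(\kappa)=\text{const}-\tfrac12\mathcal I_T(\kappa-\tilde\kappa_T)^2,\qquad\mathcal I_T=\langle1,(I+\mathcal C)^{-1}1\rangle\in[T/2,T],
\]
where $\tilde\kappa_T$ is normal with mean $\kappa_0$ and variance $1/\mathcal I_T$. This proves the claims about the exact likelihood.

Put $b_T=T/\mathcal I_T$. By \eqref{eq:exgap}, uniformly in $\kappa$ and $k$,
\[
\ell_{T,k}(\kappa)=\text{const}-\tfrac12\mathcal I_T\big(\kappa-\tilde\kappa_T+b_T\Gamma_k\big)^2+O(1).
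\]
Since $b_T\Gamma_k\le1/4$, the vertex of this parabola lies in $\Theta$ with probability tending to one. On that event, $\hat\kappa_{T,k}$ is within $O(T^{-1/2})$ of the vertex. The last two claims follow from $\Gamma_k\ge\exp(-C'k^{1/(n-1)})$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Gaussian mixtures with constant weights and a closed-form drift approximate the posterior of a hidden diffusion at a stretched exponential rate per unit time, however long the record is. In the worst case over the models considered here, for $n\ge2$, the variational estimator needs $(\log T)^{\Theta(n)}$ components to match the maximum likelihood estimator. No fixed number guarantees even consistency.

The results concern the global optimum of Problem~\ref{prob}. The construction uses the exact posterior, and it does not show that a particular algorithm for this nonconvex problem converges. We have not optimized $\beta$, and the sharp exponent is open. Coefficients of finite smoothness and degenerate diffusion terms, such as that of the Cox--Ingersoll--Ross process, are not covered. It would also be interesting to have the lower bounds in a model whose coordinates are all observed.

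\appendix

\section{Proof of Lemma~\ref{lem:apriori}(i)}\label{app:kernel}

We first record estimates that hold for every continuous $y$. Let $s<t$ lie in $[j-2,j+2]$, and normalize $y_j=0$. Write $\E_x$ for expectation given $X_s=x$, and put $X^*=\sup_{[s,t]}|X|$.

By Gronwall's inequality, $X^*$ is at most $C(1+|x|)$ plus $C$ times the supremum of a martingale with bounded quadratic variation. By It\^o's formula, $A_{s,t}$ is the sum of three terms: $-\frac12\int|h|^2$, a term bounded by $C\Omega_j^{1/2}(1+X^*)$, and a martingale with quadratic variation at most $C\Omega_j$. Therefore, for all small $\eta>0$,
\begin{equation}\label{eq:moments}
\E_xe^{\eta(X^*)^2}\le Ce^{C\eta|x|^2},\qquad\E_xe^{4A_{s,t}}\le e^{C_\eta\Omega_j+\eta|x|^2},\qquad\E_x|A_{s,t}|\le C(\Omega_j+|x|^2).
\end{equation}

Dissipativity gives $\mathcal Ae^{\eta|x|^2}\le\eta(C-|x|^2/K)e^{\eta|x|^2}$ for $\eta\le1/(2K^2)$. Apply this with $\eta$ growing like $e^{t/K}$. For a small constant $\varepsilon$ and $V(x)=e^{\varepsilon|x|^2}$, we get
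\[
\E_xV(X_{s+1})^2\le CV(x)^{2e^{-1/K}},\qquad\int p_0V\le C .
\]
Combine this with \eqref{eq:moments} by H\"older's inequality with exponents $2,4,4$. For a small constant $\varepsilon_1>0$,
\begin{equation}\label{eq:lyap}
\E\big[e^{A_{j,j+1}+\varepsilon_1|X|_j^2}\,V(X_{j+1})\,\big|\,X_j=x\big]\le e^{C\Omega_j-\varepsilon_1|x|^2}\,V(x).
\end{equation}

The function $e^{-y_t\cdot h}p_t$ solves the forward equation of the operator $e^{-y_t\cdot h}(\mathcal A^*-\frac12|h|^2)e^{y_t\cdot h}$, and $e^{y_t\cdot h}w_t$ solves the adjoint backward equation. After reversing time in the second case, both equations have the form
\begin{equation}\label{eq:pde}
\partial_t\phi=\tfrac12a:\nabla^2\phi+\mathsf b\cdot\nabla\phi+\mathsf c\,\phi .
\end{equation}
The coefficients are continuous in time and holomorphic in a fixed strip. There they satisfy $|\mathsf b|\le C(\Omega_j^{1/2}+|z|)$ and $|\mathsf c|\le C(\Omega_j+|z|^2)$.

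Let $\Lambda\ge\Omega_j^{1/2}$. Parabolic rescaling by $\Lambda$ makes the coefficients bounded on $B_{2\Lambda}$. Apply the parabolic Harnack inequality \citep{lieberman} along a chain of $O(\Lambda^2)$ unit cylinders. For a positive solution on times after $s$, this gives
\[
\phi(t,z)\le e^{C\Lambda^2}\phi(t',z')\qquad\text{if }z,z'\in B_\Lambda,\quad t\ge s+\tfrac14,\quad\tfrac14\le t'-t\le5 .
\]
We deduce that, for $t-s\ge1/2$,
\begin{equation}\label{eq:kernel}
e^{-C(\Omega_j+|x|^2+|x'|^2)}\le\cK_{s,t}(x,x')\le V(x)\,e^{C(\Omega_j+|x'|^2)} .
\end{equation}
For the upper bound, freeze $y$ after time $t$, compare with $\int_{B_1}\cK_{s,t+1/4}(x,z)\dd z$, and use \eqref{eq:moments}. For the lower bound, take $\Lambda=C(\Omega_j^{1/2}+|x|+|x'|)$. By \eqref{eq:moments}, the event $\{|X_{s+1/4}|\le\Lambda,\ A_{s,s+1/4}\ge-\Lambda^2\}$ has probability at least $1/2$. So $\cK_{s,s+1/4}(x,z)\ge e^{-C\Lambda^2}$ for some $z\in B_\Lambda$, and the Harnack inequality applies.

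\begin{lemma}\label{lem:ratio}
Let $y$ be $L$-typical and let the multipliers satisfy \eqref{eq:mult}. At integer times, after multiplication,
\begin{equation}\label{eq:ratio}
\int\hat p_lV\le e^{CL}\int_{B_1}\hat p_l,\qquad\sup\frac{\hat w_l}V\le e^{CL}\int_{B_1}\hat w_l .
\end{equation}
This also holds if the terminal value of $\hat w$ is $V$ instead of $1$. Moreover, for each $l$ there are numbers $c_l,c'_l$ such that, for $t\in[0,T]$ with $|t-l|\le2$,
\begin{equation}\label{eq:logbound}
|\log\hat p_t(x)-c_l|+|\log\hat w_t(x)-c_l'|\le C(L+|x|^2).
\end{equation}
\end{lemma}

\begin{proof}
Typicality gives $\Omega_j\le CL$. Put $a_l=\int\hat p_lV$ and $b_l=\int_{B_1}\hat p_l$. For $r\ge1$, \eqref{eq:lyap} and \eqref{eq:kernel} give
\[
a_{l+1}\le e^{C(L+r^2)}\int_{B_r}\hat p_l+e^{CL-\varepsilon_1r^2}a_l,\qquad b_{l+1}\ge e^{-C(L+r^2)}\int_{B_r}\hat p_l .
\]
Using the second inequality with both $r$ and $1$, we find
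\[
\frac{a_{l+1}}{b_{l+1}}\le e^{C(L+r^2)}+e^{CL-\varepsilon_1r^2}\,\frac{a_l}{b_l}.
\]
Let $r^2$ be a large multiple of $L$, so that the last coefficient is at most $1/2$. Since $a_0/b_0\le C$, the first bound in \eqref{eq:ratio} follows.

For the second, use $a'_l=\sup\hat w_l/V$ and $b'_l=\int_{B_1}\hat w_l$. Split $\cK_{l,l+1}\hat w_{l+1}$ according to whether $|X_{l+1}|\le r$. Bound the first part by \eqref{eq:kernel} and the second by \eqref{eq:lyap}. This gives the same recursion backward in time. The inequalities also show that consecutive $b_l$, and consecutive $b'_l$, agree up to a factor $e^{CL}$.

Take $c_l=\log b_l$ and $c'_l=\log b'_l$. The upper bound on $\hat w_t$ follows from \eqref{eq:ratio} and \eqref{eq:moments}. For $t\ge1$, the upper bound on $\hat p_t$ follows from \eqref{eq:ratio} and \eqref{eq:kernel}, started at time $\lfloor t\rfloor-1$ and with the multipliers dropped. The lower bounds at integer times follow from \eqref{eq:kernel}, \eqref{eq:mult} and the initial and terminal conditions. Between integer times, the lower bound on $\hat w_t$ follows from Jensen's inequality and \eqref{eq:moments}.

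Finally, the forward equation has a Feynman--Kac representation of the same type, in reversed time. Its drift is $\dv a-f$, and it has the additional potential $\frac12\sum_{i,j}\partial_i\partial_ja_{ij}-\dv f$. Both grow at most linearly, so \eqref{eq:moments} holds for this representation too. This gives the lower bound on $\hat p_t$ between integer times. Since $p_0$ is bounded, it also gives the upper bound for $t\le1$.
\end{proof}

To prove Lemma~\ref{lem:apriori}(i), let $I=\{i,\dots,j-1\}$. Iterating \eqref{eq:lyap} gives
\[
Z\,\E_\Pi\exp\Big(\varepsilon_1\sum_{l\in I}|X|_l^2\Big)\le\Big(\int p_iV\Big)\exp\Big(C\sum_{l\in I}\Omega_l\Big)\sup\frac{w_j}V .
\]
Restricting $X_i,\dots,X_j$ to $B_1$ and using \eqref{eq:kernel} gives
\[
Z\ge\Big(\int_{B_1}p_i\Big)\exp\Big(-C\sum_{l\in I}\Omega_l\Big)\int_{B_1}w_j .
\]
Divide, and apply \eqref{eq:ratio} and typicality. \qed

\section{Proof of Lemma~\ref{lem:apriori}(ii)}\label{app:regular}

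The next lemma turns a bound on $\log\phi$ into a radius of analyticity for $\log\phi$, with only a polynomial loss. Its first step is Bernstein's method, with a substitution in the style of \citet{hamilton} and \citet{souplet}.

\begin{lemma}\label{lem:local}
Let $N\ge C$, and let $\phi>0$ solve \eqref{eq:pde} for $t_0-N^{-2}<t\le t_0$ and $|x-x_0|<1/N$. Suppose that $\mathsf b,\mathsf c$ are piecewise continuous in $t$ and holomorphic for $|z-x_0|<1/N$, with $|\mathsf b|\le N$ and $|\mathsf c|\le N^2$. Suppose also that the oscillation of $\log\phi$ on the cylinder is at most $N$. Then $\log\phi(t_0,\cdot)$ extends holomorphically to $\{|z-x_0|<N^{-4}\}$, where it differs from $\log\phi(t_0,x_0)$ by at most $1$.
\end{lemma}

\begin{proof}
Rescale to the unit cylinder with $(t_0,x_0)=(0,0)$, and normalize $\sup\phi=1$. The coefficients and their first spatial derivatives are then bounded on $B_{1/2}$. The function $v=(1-\log\phi)^{1/2}$ satisfies $1\le v\le\sqrt{1+N}$ and
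\[
\partial_tv=\tfrac12a:\nabla^2v-\Big(v-\frac1{2v}\Big)\nabla v\cdot a\nabla v+\mathsf b\cdot\nabla v-\frac{\mathsf c}{2v}.
\]
Let $G=|\nabla v|^2$, and differentiate the equation in $x$. The derivative of $v-1/(2v)$ with respect to $v$ is at least one, which produces a term $-cG^2$. Ellipticity absorbs the term containing $\nabla a$ and $\nabla^2v$. Young's inequality then gives
\[
\big(\partial_t-\tfrac12a:\nabla^2\big)G\le-cG^2+C\sqrt N\,(1+\sqrt G)\,|\nabla G|+CN^2 .
\]

Let $0\le\zeta\le1$ be a smooth cutoff that equals one on $\{0\}\times B_{1/4}$ and vanishes near the parabolic boundary of $(-\frac14,0]\times B_{1/2}$. At a positive maximum of $\zeta^2G$, we have $|\nabla G|\le CG/\zeta$ and $(\partial_t-\frac12a:\nabla^2)G\ge-CG/\zeta^2$, where $\partial_t$ is the left derivative. The maximum value $G_*$ therefore satisfies
\[
cG_*^2\le C\sqrt N\,(G_*+G_*^{3/2})+CN^2 .
\]
Hence $G_*\le CN$, and $|\nabla\log\phi(0,\cdot)|=2v\sqrt G\le CN$ on $B_{1/4}$. In particular, $\phi(0,x)\le C\phi(0,0)$ for real $|x|\le2/N$.

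We now use the classical interior analyticity estimate \citep{eidelman}. A solution of a uniformly parabolic equation, with coefficients bounded and holomorphic in $x$ uniformly in $t$, extends in $x$ to a complex ball of fixed radius. There it is bounded by a constant times its supremum on the real cylinder. The proof differentiates only in $x$, so jumps of the coefficients in time do not affect it. Thus $|\phi(0,z)|\le Ce^N\phi(0,0)$ for $|z|<c$.

For real $|x|\le1/N$ and a real unit vector $\mathbf e$, apply the two-constants theorem to $\lambda\mapsto\phi(0,x+\lambda\mathbf e)$ on the upper half-disc of radius $1/N$. At $\lambda=\mathrm i\eta$ with $\eta\le N^{-2}$, the semicircle has harmonic measure at most $C/N$. Hence $|\phi(0,z)|\le C\phi(0,0)$ for $|z|\le N^{-2}$. By the Schwarz lemma, $|\phi(0,z)/\phi(0,0)-1|\le1/2$ for $|z|\le N^{-3}$. Undoing the rescaling proves the claim.
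\end{proof}

We prove Lemma~\ref{lem:apriori}(ii) for $\hat p$; the argument for $\hat w$ is the same in reversed time. With $y$ normalized to vanish at a nearby integer, the factors $e^{\pm y_t\cdot h}$ are regular. It therefore suffices to treat $\phi=e^{-y_t\cdot h}\hat p$.

First consider the left limit at an integer $l\ge1$. The cylinder of Lemma~\ref{lem:local} contains no multiplication time. By \eqref{eq:logbound}, the lemma applies at each $x$ with $N=\wx^3$. So $\hat p_{l-}$ is regular with an absolute exponent, whatever happened earlier. Then $\hat p_{l+}=\vartheta_l\hat p_{l-}$ is regular too. So is $p_0$, by Assumption~\ref{ass:model}.

Now let $t\in[l,l+1)$. Redefine $\phi$ before time $l$ to be equal to its value $\phi_{l+}$. The result solves \eqref{eq:pde}, with $\mathsf b=0$ and $\mathsf c=-\frac12a:\nabla^2\phi_{l+}/\phi_{l+}$ before time $l$. Since $\phi_{l+}$ is regular, Lemma~\ref{lem:local} applies with $N=\wx^\beta$. The exponent is reset at each integer, so it does not grow with time. \qed

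\section{Proof of Theorem~\ref{thm:main}}\label{app:gluing}

\emph{Typical paths.} Apply \eqref{eq:lyap} with $h=0$ to the signal that generates the data. It gives $\sup_j\E V(X_j)\le C$, and then $\E\exp(\varepsilon_1\sum_{j\in I}|X|_j^2)\le e^{C|I|}$ for every interval of integers $I$. By \eqref{eq:model},
\[
\Omega_j\le C\sum_{\max(j-2,0)\le l\le j+1}\Big(1+|X|_l^2+\sup_{t\in[l,l+1]}|B_t-B_l|^2\Big).
\]
Hence $\E\exp(c\sum_{j\in I}\Omega_j)\le e^{C|I|}$. Choose $K_0$ so large that the inequality in Definition~\ref{def} fails for a given $I$ with probability at most $e^{-|I|-L}$. By a union bound, the data on a block of length $T'$ fail to be $L$-typical with probability at most $2T'e^{-L}$.

\emph{Blocks.} Put $T'=\lceil e^{L/2}\rceil$. Divide $[0,T]$ into blocks of length $T'$, separated by unit intervals; the last block may be shorter. Use the weights of Proposition~\ref{prop:typical} throughout.

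On a typical block $I$, consider the model restarted from $p_0$, with likelihood $Z_I$ and objective $\mathcal F_I$. Proposition~\ref{prop:typical} gives $Q_I$ with $\mathcal F_I(Q_I)+\log Z_I\le|I|e^{-L}$. On the other blocks, let all components be standard Gaussians. On the separating intervals, interpolate means and variances linearly. This defines $Q\in\mathcal Q_k$.

Let $\mathcal B$ index the unit intervals that do not lie in a typical block. For $j\in\mathcal B$, the quantities $|m_l|,|\dot m_l|,S_l^{\pm1},|\dot S_l|$ are at most $L^\beta$ on $[j,j+1]$. This interval therefore contributes at most $L^\beta\Omega_j$ to $\mathcal F(Q)$. The running cost is additive, and the initial entropy terms of the $\mathcal F_I$ are nonnegative. Hence
\begin{equation}\label{eq:Fsum}
\mathcal F(Q)\le\sum_{I\text{ typical}}\mathcal F_I(Q_I)+L^\beta\sum_{j\in\mathcal B}\Omega_j .
\end{equation}

\emph{The likelihood.} Write $\|\cK\|=\sup\cK V/V$, which is submultiplicative. By \eqref{eq:lyap}, $\|\cK_{j,j+1}\|\le e^{C\Omega_j}$. On a typical block, use the second bound of \eqref{eq:ratio} with terminal value $V$, and then the first bound:
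\[
\|\cK_I\|\le e^{CL}\int_{B_1}\cK_IV\le e^{CL}\int(p_0\cK_I)V\le e^{CL}Z_I .
\]
Therefore
\begin{equation}\label{eq:Zsum}
\log Z\le C+\sum_{I\text{ typical}}(\log Z_I+CL)+C\sum_{j\in\mathcal B}\Omega_j .
\end{equation}

If $\mathcal B$ is nonempty, there are at most $2|\mathcal B|$ blocks. Adding \eqref{eq:Fsum} and \eqref{eq:Zsum} then gives
\[
\cG^*_{T,k}(y)\le Te^{-L}+L^\beta\sum_{j\in\mathcal B}\Omega_j .
\]
If $\mathcal B$ is empty, the same bound is Proposition~\ref{prop:typical}. The set $\mathcal B$ depends only on $y$, so the bound is uniform over the models.

There are at most $T/T'$ separating intervals. Each block is atypical with probability at most $4e^{-L/2}$, and $\E\Omega_j^2\le C$. By Cauchy--Schwarz,
\[
\E\cG^*_{T,k}(Y)\le CTL^\beta e^{-L/4}\qquad\text{whenever }L\ge L_0\text{ and }k\ge L^{\beta n}.
\]
Take $L=\lfloor k^{1/(\beta n)}\rfloor$ and double $\beta$. This proves the theorem when $k$ is large enough that $L\ge L_0$. For smaller $k$, a single standard Gaussian gives $\cG^*_{T,k}\le C\sum_j\Omega_j$, and it suffices to enlarge $C$. \qed

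\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The posterior is the product of a scalar Kalman smoother and the stationary law of $X''$. Take $Q\in\mathcal Q_k$. The marginal $q''_t$ of $X''_t$ is a mixture of $k$ Gaussians. Let $\bar u$ be the conditional mean of the drift of $X''$ given $X''_t$, and put $v=\bar u-\frac12\nabla\log q''$. Then $\partial_tq''+\dv(q''v)=0$.

Write $H_t=\KL{q''_t}{\pi_\kappa}$, so that $\dot H_t=\int v\cdot\nabla\log(q''/\pi_\kappa)\,q''$. By \eqref{eq:KL} and Jensen's inequality,
\begin{align*}
\KL Q\Pi&\ge H_0+\frac12\int_0^T\!\!\int\Big|v+\frac12\nabla\log\frac{q''}{\pi_\kappa}\Big|^2q''\\
&=\frac{H_0+H_T}2+\int_0^T\!\!\int\Big(\frac12|v|^2+\frac18\Big|\nabla\log\frac{q''}{\pi_\kappa}\Big|^2\Big)q''\ \ge\ \kappa T\,\Gamma_k .
\end{align*}
The last step uses the invariance of the class of Gaussian mixtures under dilation.

For the upper bound, take the product of the exact scalar smoother with a mixture $q''$ that is constant in time. This law belongs to $\mathcal Q_k$, because in one dimension an affine drift is determined by its Gaussian marginals. Its relative entropy is $H_0+\frac T8\int|\nabla\log(q''/\pi_\kappa)|^2q''$. The density $\pi_\kappa$ is a bounded perturbation of a Gaussian, so it satisfies the logarithmic Sobolev inequality \citep{holley}
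\begin{equation}\label{eq:lsi}
\KL q{\pi_\kappa}\le C\int|\nabla\log(q/\pi_\kappa)|^2q .
\end{equation}
This proves \eqref{eq:exgap}. The choice $q\propto e^{-|z|^2}$ gives $\Gamma_k\le1/8$.

It remains to bound $\Gamma_k$ from below. By \eqref{eq:lsi} and Pinsker's inequality, it suffices to bound the $L^1$ distance from $\pi$ to the mixtures. We use a counting argument. Choose $\chi\in C_c^\infty(\R^d)$ whose translates by $2\pi\mathbb Z^d$ sum to one, and put $\varphi_\omega(z)=\chi(z)e^{|z|^2}\cos(\omega\cdot z)$. By orthogonality on the torus,
\begin{equation}\label{eq:coeff}
\int\varphi_0\,\pi\ge c,\qquad\frac{\int\varphi_\omega\,\pi}{\int\varphi_0\,\pi}=\tfrac12\varepsilon_0U_\omega e^{-|\omega|}.
\end{equation}

Measure distances by testing against functions that are supported in $\operatorname{supp}\chi$, bounded by one and $1$-Lipschitz. For small $\eta$, the mixtures of $k$ Gaussians have a $C\eta$-net of size at most $\eta^{-C_1k}$, where $C_1\ge1$ depends only on $d$. Indeed, a Gaussian with $\|S\|\ge\eta^{-2}$ or $|m|\ge\eta^{-2}$ gives mass at most $C\eta$ to $\operatorname{supp}\chi$, and can be replaced by zero. The other Gaussians depend in a Lipschitz way on $(m,S^{1/2})$, which ranges over a ball of radius $C\eta^{-2}$. The simplex of weights has an $\eta$-net in $\ell^1$ of size $(C/\eta)^k$.

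Let $N=\lceil(4C_1k)^{1/d}\rceil$ and $\eta=e^{-4dN}$. Suppose that some mixture is within $\eta$ of $\pi$ in $L^1$. By \eqref{eq:coeff}, the nearest net point determines every $U_\omega$ with $\omega\in\{1,\dots,N\}^d$ up to an interval of length $CNe^{dN}\eta$. For large $k$ this length is at most $\eta^{1/2}$. By a union bound over the net, the event has probability at most
\[
\eta^{-C_1k}\,\eta^{N^d/2}\le\eta^{C_1k}\le e^{-k}.
\]
By the Borel--Cantelli lemma, almost surely the distance exceeds $\eta$ for all large $k$. Since $\Gamma_k$ is nonincreasing, the bound $\Gamma_k\ge\exp(-C'k^{1/d})$ extends to every $k$. \qed

\begin{thebibliography}{99}

\bibitem[Archambeau et~al.(2008)]{archambeau}
C.~Archambeau, M.~Opper, Y.~Shen, D.~Cornford, and J.~Shawe-Taylor. Variational inference for diffusion processes. In \emph{Advances in Neural Information Processing Systems 20}, pages 17--24, 2008.

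\bibitem[arXiv:2612.41039(2027)]{mixture}
\emph{SDE Matching with Mixture Posteriors}. Preprint, arXiv:2612.41039, 2027.

\bibitem[Athreya and Ney(1978)]{athreya}
K.~B. Athreya and P.~Ney. A new approach to the limit theory of recurrent Markov chains. \emph{Trans. Amer. Math. Soc.}, 245:493--501, 1978.

\bibitem[Bachmayr et~al.(2026)]{bachmayr}
M.~Bachmayr, T.~Jin, D.~Lombardi, O.~Mula, and A.~Zorkot. An adaptive Gaussian splitting scheme for linear Fokker--Planck equations. arXiv:2611.20743, 2026.

\bibitem[Bartosh and Naesseth(2026)]{bartosh26}
G.~Bartosh and C.~A. Naesseth. Gaussian flow dynamics: Simulation-free neural SDE learning beyond one-time marginals. arXiv:2610.04390, 2026.

\bibitem[Bartosh et~al.(2025)]{bartosh25}
G.~Bartosh, D.~Vetrov, and C.~A. Naesseth. SDE Matching: Scalable and simulation-free training of latent stochastic differential equations. In \emph{International Conference on Machine Learning}, 2025.

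\bibitem[Bayer and Teichmann(2006)]{bayer}
C.~Bayer and J.~Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.}, 134:3035--3040, 2006.

\bibitem[Chagneux et~al.(2024)]{chagneux}
M.~Chagneux, \'E.~Gassiat, P.~Gloaguen, and S.~Le~Corff. Additive smoothing error in backward variational inference for general state-space models. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Course and Nair(2023)]{course}
K.~Course and P.~B. Nair. State estimation of a physical system with unknown governing equations. \emph{Nature}, 622:261--267, 2023.

\bibitem[Eidelman(1969)]{eidelman}
S.~D. Eidelman. \emph{Parabolic Systems}. North-Holland, 1969.

\bibitem[Ghosal and van~der Vaart(2001)]{ghosal}
S.~Ghosal and A.~W. van~der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.}, 29:1233--1263, 2001.

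\bibitem[Hamilton(1993)]{hamilton}
R.~S. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.}, 1:113--126, 1993.

\bibitem[Holley and Stroock(1987)]{holley}
R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, 46:1159--1194, 1987.

\bibitem[Kruijer et~al.(2010)]{kruijer}
W.~Kruijer, J.~Rousseau, and A.~W. van~der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.}, 4:1225--1257, 2010.

\bibitem[Lieberman(1996)]{lieberman}
G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem[Litterer and Lyons(2012)]{litterer}
C.~Litterer and T.~Lyons. High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.}, 22:1301--1327, 2012.

\bibitem[Ma et~al.(2024)]{ma}
Y.~Ma, Y.~Wu, and P.~Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

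\bibitem[Mitter and Newton(2003)]{mitter}
S.~K. Mitter and N.~J. Newton. A variational approach to nonlinear estimation. \emph{SIAM J. Control Optim.}, 42:1813--1833, 2003.

\bibitem[Pardoux(1982)]{pardoux}
E.~Pardoux. \'Equations du filtrage non lin\'eaire, de la pr\'ediction et du lissage. \emph{Stochastics}, 6:193--231, 1982.

\bibitem[Nummelin(1978)]{nummelin}
E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 43:309--318, 1978.

\bibitem[Smith et~al.(2026)]{smith}
H.~D. Smith, B.~L. Trippe, and S.~W. Linderman. Closing the approximation gap in simulation-free latent SDEs. arXiv:2606.16138, 2026.

\bibitem[Souplet and Zhang(2006)]{souplet}
P.~Souplet and Q.~S. Zhang. Sharp gradient estimate and Yau's Liouville theorem for the heat equation on noncompact manifolds. \emph{Bull. London Math. Soc.}, 38:1045--1053, 2006.

\bibitem[Sutter et~al.(2016)]{sutter}
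T.~Sutter, A.~Ganguly, and H.~Koeppl. A variational approach to path estimation and parameter inference of hidden diffusion processes. \emph{J. Mach. Learn. Res.}, 17:1--37, 2016. arXiv:1508.00506.

\bibitem[Wang and Titterington(2004)]{wang}
B.~Wang and D.~M. Titterington. Lack of consistency of mean field and variational Bayes approximations for state space models. \emph{Neural Process. Lett.}, 20:151--170, 2004.

\end{thebibliography}

\end{document}
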